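\documentclass[onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\lo}{\operatorname{left}}
\newcommand{\herdisc}{\operatorname{herdisc}}
\newcommand{\ovh}{2^{O(\sqrt{\log n\log\log n})}}

\newtheorem{theo}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{pro}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{de}{Definition}
\newtheorem{example}{Example}

\algtext*{EndIf}
\algtext*{EndFor}
\algrenewcommand\algorithmicrequire{\textbf{Input:}}
\algrenewcommand\algorithmicensure{\textbf{Output:}}

\begin{document}

\title{Differentially Private All-Pairs Shortest Distances with Error Almost Quadratic in the Discrepancy of the Input}
\author{Claude}
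\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We characterize the undirected networks whose distances can be released privately with error $n^{o(1)}$. For every connected public graph on $n$ vertices, we give one $\varepsilon$-differentially private mechanism whose additive error on each weight function $w$ is, with high probability, at most $D(w)^2n^{o(1)}/\varepsilon$. Here $D(w)$ is the hereditary discrepancy of the shortest paths of $w$ itself. Error $\tilde\Omega(D(w)/\varepsilon)$ is necessary even when these paths are public, so hiding them costs at most a square, up to a factor $n^{o(1)}$. We also prove that the exponent $2$ cannot be lowered under pure differential privacy. The results concern accuracy only: we do not claim that the mechanism runs in polynomial time.
\end{abstract}

\section{Introduction}

\subsection{Differential Privacy}
A randomized algorithm is differentially private (DP) if a small change of its input has little effect on the distribution of its output \cite{DMNS}. Its accuracy is usually reported for the worst input. That number says little when the inputs of interest are much easier than the worst one. It is more informative to find the property of an input that governs the error, together with a mechanism that adapts to this property.

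\subsection{Discrepancy}
For linear queries such a property is known. The optimal error for releasing $Ax$ under approximate privacy is the \emph{hereditary discrepancy} of the public matrix $A$, divided by $\varepsilon$, up to polylogarithmic factors \cite{MN,NTZ}. For a set system, this is the least $D$ such that every subset of the ground set has a $\pm1$ coloring with imbalance at most $D$ on each set. The mechanisms behind this result shape their noise according to $A$. They do not apply when $A$ is itself private.

\subsection{Differential privacy on graphs}
This is what happens for all-pairs shortest distances (APSD) in the model of Sealfon \cite{Sealfon}. The graph is public, the edge weights $w$ are private, and inputs at $\ell_1$ distance at most $1$ are neighbors. Each distance is a sum of weights along a route, but the weights also choose the route.

Ebrahimi, Tofighi Mohammadi and Kermani \cite{ETK} showed that graphs of low tree-width admit polylogarithmic error, whereas general graphs need error $\tilde\Omega(n^{1/4})$ \cite{BDGHUW}. Low tree-width is a sufficient condition, and it ignores the weights. Their result leads to the question of this paper: \emph{exactly which weighted networks admit small error?}

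We answer it for undirected graphs, up to subpolynomial factors and without regard to running time. Let $D(w)$ be the hereditary discrepancy of the shortest paths of $w$, viewed as sets of edges.
\begin{itemize}
\item A single $\varepsilon$-DP mechanism has error $D(w)^2\,\ovh/\varepsilon$ on every input $w$, with high probability (Theorem~\ref{thm:main}). Neither the routes nor $D(w)$ are public. Nothing is assumed about the neighbors of $w$, whose discrepancy may be much larger.
\item The exponent $2$ is optimal under pure privacy. For each $\eta>0$ there are graphs on which inputs with $D(w)\le D$ force error $D^{2-\eta}/\varepsilon$, with $D$ polynomially large in $n$ (Theorem~\ref{thm:lower}).
\item A class of routed networks admits error $n^{o(1)}$ if and only if its routes have discrepancy $n^{o(1)}$. The answer is the same for pure and approximate privacy, and for private and public routes (Corollary~\ref{cor:char}).
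\end{itemize}

Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:overview} describes the ideas. Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:main} states the results and derives the main theorem from four lemmas. The remaining proofs are in the appendix.

\section{Related Works}\label{sec:related}

Sealfon \cite{Sealfon} obtained error $\tilde O(n/\varepsilon)$ on general graphs and polylogarithmic error on trees. Chen et al.\ \cite{Chen} reduced the general bound to $\tilde O(n^{2/3}/\varepsilon)$ for pure privacy and $\tilde O(\sqrt n/\varepsilon)$ for approximate privacy. They also introduced discrepancy as a source of lower bounds for APSD. Bodwin et al.\ \cite{BDGHUW} showed that the largest hereditary discrepancy of unique shortest paths in an undirected graph is $\tilde\Theta(n^{1/4})$.

Ebrahimi et al.\ \cite{ETK} gave pure error $O(p^2\log^4n/\varepsilon)$ for tree-width $p$, and Dinitz et al.\ \cite{DFLUZ} treated recursively separable graphs. Both methods place their shortcuts using the public topology alone.

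When the routes are public, the problem becomes one of range queries \cite{DGUW}. Ashvinkumar et al.\ \cite{ABDGW} showed that a hopset with $\beta$ hops and sensitivity $s$ then gives error $\tilde O(\sqrt{\beta s}/\varepsilon)$. They noted that no such relation was available for APSD. Corollary~\ref{cor:hop} provides one.

Fan, Liu and Zou \cite{FLZ} asked how much additional error is caused by the routes being private. Under approximate privacy and single-edge changes, they obtained error $n^{1/3+o(1)}/\varepsilon$ in general and the optimal exponent $1/4$ on planar graphs. Tofighi Mohammadi and Ebrahimi \cite{TE} reduced the overhead to polylogarithmic factors. They also obtained pure error $\tilde O(\sqrt n/\varepsilon)$ for all pairs and $\tilde O(h/\varepsilon)$ for $h$ terminals. These are worst-case bounds, achieved in polynomial time, and we do not improve them. Our results address the question of \cite{FLZ} input by input. To our knowledge, no earlier work bounds the error of APSD from above by the discrepancy of the input, or separates the two by a polynomial factor.

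Several of our tools have earlier sources. The random decomposition of paths follows treaps \cite{SA}. The fourth-moment estimate in Lemma~\ref{lem:short} is a relative of the trace bound \cite{CL}. The mechanism combines the exponential mechanism \cite{MT}, the $K$-norm mechanism \cite{HT}, and an envelope of the kind used to extend private algorithms \cite{BCSZ}. The lower bound is a packing argument \cite{HT}. It enforces routes by convex costs on slopes, as in lower bounds for distance preservers and hopsets \cite{CE,BH}. Recursive graph constructions of a similar flavor appear in \cite{ABP}.

\section{Technical Overview}\label{sec:overview}

The algorithm of \cite{ETK} adds noise to an intermediate graph of shortcuts. If each route consists of $\beta$ shortcuts and each edge affects $s$ shortcuts, the error is about $\beta s/\varepsilon$. This works because the same shortcuts serve every weight function.

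\begin{example}[A hidden tree]
Let $G$ be complete, and suppose that some spanning tree contains a shortest path of $w$ for every pair. Then $D(w)\le2$, although the tree-width is $n-1$. The tree is private, and many other edges may be tied or nearly tied with its paths. Theorem~\ref{thm:main} gives error $n^{o(1)}/\varepsilon$ on all such inputs.
\end{example}

There are three challenges.
\begin{enumerate}
\item Low discrepancy expresses routes as \emph{signed} combinations of other vectors. When routes change, the triangle inequality only lets us \emph{add} distances.
\item Each input has its own shortcuts, and they may be useless for its neighbors.
\item The shortcuts cannot be published, since they depend on the weights.
\end{enumerate}
The proof has one stage for each challenge.

\textbf{Stage 1:} Put a total mass $R$ on the edges of a route system of discrepancy $D$. Lemma~\ref{lem:short} finds about $D^2R/L$ shortcuts that cover every route except for edges of total mass $L$. The shortcuts are chosen greedily. If the greedy rule made slow progress, the uncovered parts of the routes would be nearly orthogonal. This is impossible, because low discrepancy keeps them correlated with a matrix of low rank.

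\textbf{Stage 2:} Consider the inputs of discrepancy at most $D$ in an $\ell_1$ ball of radius $R$. Lemma~\ref{lem:pack} shows that their distance tables can be described to precision $\alpha$ with about $D^2R/\alpha$ bits. An input first describes its own shortcuts. This does not suffice, since one input may raise weights on the routes of another. So we repeatedly update the mass, using the average of all inputs that fit the description so far. These averages form a martingale, which limits the expected total of the updates to $O(R\log n)$.

\textbf{Stage 3:} We start from a mechanism that is very private and is accurate only with exponentially small probability. Lemma~\ref{lem:sharp} uses Stage 2 to divide the exponent of this probability by a large factor, while the privacy parameter grows by a constant factor. After $O(\sqrt{\log n})$ rounds the mechanism is accurate. No shortcut is ever released.

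The lower bound uses the minimum in the definition of a distance. Making one of $2^\ell$ parallel routes cheap touches $\ell$ edges, but it sets $\ell$ different distances, each with a gap of $\ell/2$. Iterating this gadget gives error $h^{1-\eta}$ with routes of $h$ edges. The discrepancy of such routes is only $\tilde O(\sqrt h)$.

\section{Preliminaries}\label{sec:prelim}

\subsection{Graph Theory}
Throughout, $G=(V,E)$ is a connected simple undirected graph with $n\ge4$ vertices, $k=\binom n2$, and $\log$ has base $2$. Let $\X=\R_{\ge0}^E$. For $m\in\X$ and $Y\subseteq E$, write $m(Y)=\sum_{e\in Y}m(e)$. Paths are identified with their edge sets. The distance under $w\in\X$ is $d_w(x,y)$, and $F(w)\in\R^k$ is the vector of all distances. Note that
\begin{equation}\label{eq:lip}
\|F(w)-F(w')\|_\infty\le\|w-w'\|_1 .
\end{equation}

\begin{de}[Routing]
A \emph{routing} $\cP$ is the family of the $k$ shortest paths of a positive weight function whose shortest paths are unique. A weight function $w\in\X$ \emph{follows} $\cP$ if every path of $\cP$ is a shortest path for $w$. Ties are allowed for $w$.
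\end{de}

Every $w$ follows some routing, namely that of a sufficiently small generic positive perturbation of $w$. A routing is closed under taking subpaths. The common edges of two of its paths, if there are any, form a subpath of both.

\begin{de}[Discrepancy]
For a matrix $A$, let $\herdisc(A)=\max_Y\min_{\chi\in\{\pm1\}^Y}\|A_Y\chi\|_\infty$, where $A_Y$ consists of the columns in $Y$. Let $A_{\cP}$ be the path-edge incidence matrix of $\cP$, and put
\[
D(\cP)=\herdisc(A_{\cP}),\qquad D(w)=\min\{D(\cP): w\text{ follows }\cP\},\qquad \W_D=\{w\in\X:D(w)\le D\}.
\]
\end{de}

Thus $D(w)$ is an integer between $1$ and $n$. Let $\gamma_2(A)$ be the least $\kappa$ such that $A=BC$, where the rows of $B$ have Euclidean norm at most $1$ and the columns of $C$ have Euclidean norm at most $\kappa$.

\begin{pro}[Factorization and discrepancy \cite{MNT}]\label{pro:mnt}
If $A$ has $k\ge2$ rows, then $\gamma_2(A)\le O(\log k)\herdisc(A)$ and $\herdisc(A)\le O(\sqrt{\log k})\,\gamma_2(A)$.
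\end{pro}

\subsection{Differential Privacy}

\begin{de}[Privacy and error]
A mechanism $\mathcal M$ is $(\varepsilon,\delta)$-DP if $\Pr[\mathcal M(w)\in S]\le e^\varepsilon\Pr[\mathcal M(w')\in S]+\delta$ for every event $S$ whenever $\|w-w'\|_1\le1$. The case $\delta=0$ is called $\varepsilon$-DP, or pure privacy. The \emph{error} on $w$ is $\|\mathcal M(w)-F(w)\|_\infty$.
\end{de}

We always take $0<\varepsilon\le1$. The next statement is the known discrepancy lower bound \cite{MN,Chen}. The appendix proves the form used here.

\begin{pro}[Public routes]\label{pro:public}
Let $\delta\le\varepsilon/20$ and let $\cP$ be a routing. Suppose that a mechanism, defined only on the weight functions that follow $\cP$, is $(\varepsilon,\delta)$-DP and has error at most $\alpha$ with probability at least $9/10$ on each of them. Then $\alpha=\Omega(D(\cP)/(\varepsilon\log n))$.
\end{pro}

\begin{de}[Smoothness, tilting and accuracy]
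Let $f(\cdot\mid w)$, for $w\in\X$, be positive probability densities on $\R^k$. We call $f$ \emph{$c$-smooth} if $f(y\mid w)\le e^{c\|w-w'\|_1}f(y\mid w')$ for all $y,w,w'$. For $\theta>0$, its \emph{tilt} is
\[
f_\theta(y\mid w)=\frac{f(y\mid w)\,e^{-\theta\|y-F(w)\|_\infty}}{Z(w)},\qquad Z(w)=\int f(y\mid w)\,e^{-\theta\|y-F(w)\|_\infty}\,dy .
\]
We call $f$ \emph{$(\theta,\beta)$-accurate} at $w$ if $Z(w)\ge e^{-\theta\beta}$.
\end{de}

If $f$ is $c$-smooth, then comparing numerators and denominators gives
\begin{equation}\label{eq:tilt}
f_\theta(y\mid w)\le\exp\bigl(2c\|w-w'\|_1+2\theta\|F(w)-F(w')\|_\infty\bigr)\,f_\theta(y\mid w').
\end{equation}
If $f$ is $(\theta,\beta)$-accurate at $w$, then for $y\sim f_\theta(\cdot\mid w)$ and $x\ge0$,
\begin{equation}\label{eq:tail}
\Pr\bigl[\|y-F(w)\|_\infty>\beta+x\bigr]\le e^{-\theta(\beta+x)}/Z(w)\le e^{-\theta x}.
\end{equation}

\section{Main result}\label{sec:main}

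The mechanism is Algorithm~\ref{alg:main}. It first builds a family of densities from $G$ and $\varepsilon$ alone. The private input is used only in the last line.

\begin{algorithm}[ht]
\caption{Private All-Pairs Shortest Distances Adapted to the Discrepancy}\label{alg:main}
\begin{algorithmic}[1]
\Require Public graph $G$, privacy parameter $\varepsilon$, private weights $w$
\Ensure An estimate of $F(w)$
\Function{Sharpen}{$f,c,\theta,D$}
  \State $g(y\mid v)\gets\sup_{u\in\W_D}f_\theta(y\mid u)\,e^{-6c\|u-v\|_1}$ for all $v\in\X$ and $y\in\R^k$
  \State \Return the family $g(y\mid v)\big/\int g(y'\mid v)\,dy'$
\EndFunction
\State $J\gets\lceil2\sqrt{\log n}\,\rceil$; \ $c_i\gets12^{i-J}\varepsilon/4$ and $\theta_i\gets2^{J(J-i)}\varepsilon/4$ for $0\le i\le J$
\ForAll{$D\in\{1,\dots,n\}$ with $\W_D\ne\emptyset$}
  \State $f^D(y\mid v)\gets$ the density proportional to $\exp(-c_0\|y-F(v)\|_\infty)$, for all $v\in\X$
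  \For{$i=0,\dots,J-1$}
    \State $f^D\gets$ \Call{Sharpen}{$f^D,c_i,\theta_i,D$}
  \EndFor
\EndFor
\State $\bar f\gets$ the average of the families $f^D$
\State \Return a sample from $\bar f_{\varepsilon/4}(\cdot\mid w)$
\end{algorithmic}
\end{algorithm}

\begin{theo}[Main theorem]\label{thm:main}
For every connected undirected graph $G$, Algorithm~\ref{alg:main} is $\varepsilon$-DP on all of $\X$. For every $w\in\X$ and $\gamma\in(0,1)$, with probability at least $1-\gamma$ its error is at most
\[
\frac{D(w)^2\cdot\ovh+4\ln(1/\gamma)}{\varepsilon}.
\]
\end{theo}

The proof uses four lemmas, which are proved in the appendix. The first gives a routing an analogue of the dyadic intervals.

\begin{lem}[Segments]\label{lem:seg}
Let $q=8\log n$. Every routing $\cP$ has a subfamily of paths, called \emph{segments}, such that for each $P\in\cP$:
\begin{enumerate}
\item[(a)] any two segments contained in $P$ are nested or edge-disjoint;
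\item[(b)] $P$ is a concatenation of at most $q$ segments;
\item[(c)] each edge of $P$ lies in at most $q$ segments contained in $P$.
\end{enumerate}
\end{lem}

Fix such a subfamily for every routing. For a set $H$ of segments, the \emph{leftover} $\lo(P,H)$ is the set of edges of $P$ that lie in no $\sigma\in H$ with $\sigma\subseteq P$. It shrinks as $H$ grows. By (a), the path $P$ is the edge-disjoint union of its leftover and the maximal members of $H$ that it contains. The next lemma turns low discrepancy into shortcuts.

\begin{lem}[Low discrepancy gives few shortcuts]\label{lem:short}
There is $\Lambda=\ovh$ with the following property. For every routing $\cP$, mass $m\in\X$ and $L>0$, some set $H$ of at most $\Lambda D(\cP)^2\|m\|_1/L$ segments satisfies $m(\lo(P,H))\le L$ for all $P\in\cP$.
\end{lem}

We now count distance tables. The inputs below may all follow different routings, and the center of the ball is arbitrary.

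\begin{lem}[Few distance tables in a ball]\label{lem:pack}
There is $\Lambda'=\ovh$, with $\Lambda'\ge1$, such that the following holds for all $w_0\in\X$, $D\ge1$ and $R,\alpha>0$. Suppose that every member of $\cC\subseteq\W_D$ is within $\ell_1$ distance $R$ of $w_0$, and that $\|F(u)-F(v)\|_\infty>\alpha$ for distinct $u,v\in\cC$. Then $|\cC|\le\exp(\Lambda'D^2R/\alpha)$.
\end{lem}

The last lemma converts this count into one round of improvement.

\begin{lem}[Sharpening]\label{lem:sharp}
Let $f$ be $c$-smooth, and $(\theta,\beta)$-accurate at every point of $\W_D\ne\emptyset$. Then $\textsc{Sharpen}(f,c,\theta,D)$ is well defined and $12c$-smooth. For each $0<\theta'\le\theta$, it is $(\theta',\beta')$-accurate at every point of $\W_D$, where
\[
\beta'=\beta+\frac{2\theta}{\theta'}\cdot\frac{\Lambda'D^2}{c}+\frac7{\theta'} .
\]
\end{lem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
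Fix $D$ with $\W_D\neq\emptyset$. The normalizing constant of the initial family $f^D$ does not depend on $v$, so the family is $c_0$-smooth by \eqref{eq:lip}. The integral of $e^{-c\|y\|_\infty}$ over $\R^k$ is proportional to $c^{-k}$. Hence its tilt by $\theta_0$ has $Z=(1+\theta_0/c_0)^{-k}$. We have $\theta_0/c_0\ge2^{J^2}\ge k^2$, and $\ln(1+x)\le\sqrt x$ for $x\ge0$. Therefore $-\ln Z\le k\sqrt{\theta_0/c_0}\le\theta_0/c_0$, and the initial family is $(\theta_0,1/c_0)$-accurate everywhere.

Apply Lemma~\ref{lem:sharp} $J$ times, using $c_{i+1}=12c_i$ and $\theta_i/\theta_{i+1}=2^J$. All $c_i$ and $\theta_i$ are at least $c_0$. The final family $f^D$ is therefore $(\varepsilon/4)$-smooth and $(\varepsilon/4,\beta_D)$-accurate on $\W_D$, where
\[
\beta_D=\frac{1+J\,(2^{J+1}\Lambda'D^2+7)}{c_0}=\frac{D^2\cdot\ovh}{\varepsilon}.
\]

The average $\bar f$ is also $(\varepsilon/4)$-smooth. By \eqref{eq:lip} and \eqref{eq:tilt}, its tilt $\bar f_{\varepsilon/4}$ is $\varepsilon$-smooth, which proves privacy. For any $w$ we have $\bar f\ge f^{D(w)}/n$. Thus $\bar f$ is $(\varepsilon/4,\ \beta_{D(w)}+4\ln n/\varepsilon)$-accurate at $w$. The error bound follows from \eqref{eq:tail}.
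\end{proof}

\subsection{Networks with Small Error}

Theorem~\ref{thm:main} and Proposition~\ref{pro:public} give the characterization. Below, the bounds $n^{o(1)}$ are uniform over the class, and errors are required to hold with probability $9/10$.

\begin{cor}[Characterization]\label{cor:char}
For a class $\mathcal F$ of pairs $(G,\cP)$, where $\cP$ is a routing of $G$, the following are equivalent.
\begin{enumerate}
\item $D(\cP)\le n^{o(1)}$ for all $(G,\cP)\in\mathcal F$.
\item Each graph $G$ in the class has one $1$-DP mechanism on $\X$ with error $n^{o(1)}$ on every input that follows some $\cP$ with $(G,\cP)\in\mathcal F$.
\item Each $(G,\cP)\in\mathcal F$ has a $(1,1/20)$-DP mechanism with error $n^{o(1)}$, defined only on the inputs that follow $\cP$.
\end{enumerate}
\end{cor}

\begin{proof}
Theorem~\ref{thm:main} shows that 1 implies 2. Restricting the mechanism shows that 2 implies 3. Proposition~\ref{pro:public} shows that 3 implies 1.
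\end{proof}

In particular, an intermediate graph in the style of \cite{ETK} need not be public. It is enough that one exists for the actual input.

\begin{cor}[Private intermediate graphs]\label{cor:hop}
Suppose that $w$ follows $\cP$, and that some family of paths has two properties: each member of $\cP$ is a concatenation of at most $\beta$ of them, and each edge lies in at most $s$ of them. Then Algorithm~\ref{alg:main} has error at most $\beta s\,n^{o(1)}/\varepsilon$ on $w$ with probability at least $1-1/n$.
\end{cor}

\begin{proof}
The family factors $A_{\cP}$ into two $0/1$ matrices. The first has at most $\beta$ ones in each row, and the second has at most $s$ ones in each column. So $\gamma_2(A_{\cP})\le\sqrt{\beta s}$, and $D(w)^2=O(\beta s\log n)$ by Proposition~\ref{pro:mnt}.
\end{proof}

Since $D(w)=\tilde O(n^{1/4})$ always holds \cite{BDGHUW}, the same mechanism also matches the general bound $\tilde O(\sqrt n/\varepsilon)$ of \cite{TE} up to a factor $n^{o(1)}$.

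\subsection{Optimality of the Exponent}

One might hope to replace $D(w)^2$ by $D(w)$, as for public routes. The next theorem rules out every bound of the form $D(w)^{a}n^{o(1)}/\varepsilon$ with $a<2$ under pure privacy.

\begin{theo}[The square is necessary]\label{thm:lower}
For every $\eta\in(0,1)$ there are $c>0$ and arbitrarily large connected undirected graphs, each with a number $D\ge n^c$, for which the following holds. For every $0<\varepsilon\le1$, every $\varepsilon$-DP mechanism on $\X$ has error at least $D^{2-\eta}/\varepsilon$, with probability at least $1/2$, on some input $w$ with $D(w)\le D$.
\end{theo}

\subsection{Time Complexity}
Algorithm~\ref{alg:main} specifies its output density explicitly, but the formula involves suprema over $\W_D$ and integrals over $\R^k$. We do not know how to sample from it in polynomial time. The lower bounds hold regardless of running time.

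\section{Conclusion}
On undirected graphs, the discrepancy of the input's own routes decides whether its distances can be released with subpolynomial error. Keeping the routes private costs at most a square, up to a factor $n^{o(1)}$, and under pure privacy the exponent is optimal. Three questions remain. Can the guarantee be achieved in polynomial time? Can the overhead $\ovh$ be made polylogarithmic? What is the optimal exponent under approximate privacy? Exponent $1$ would give the optimal error $n^{1/4+o(1)}$ on all undirected graphs.

\section{Appendix}

\subsection{Proof of Lemma \ref{lem:seg}}
Rank the vertices by a uniformly random permutation. A \emph{record} of an oriented path is a vertex that outranks all earlier vertices of the path. The $i$-th vertex is a record with probability $1/i$, independently of the other positions. So the number $\rho$ of records satisfies $\mathbb E\,2^\rho\le\prod_{i\le n}(1+1/i)=n+1$. Apply Markov's inequality and a union bound over the $n(n-1)$ oriented paths of $\cP$. This gives a ranking in which each of them has at most $4\log n=q/2$ records. Fix it, and call a path of $\cP$ a segment if both of its ends outrank all of its interior vertices.

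If (a) failed, there would be segments $[x,y]$ and $[x',y']$ with distinct vertices $x,x',y,y'$ in this order along $P$. The first segment makes $y$ outrank $x'$, and the second makes $x'$ outrank $y$. This is a contradiction.

For (b), cut $P$ at the records of both of its orientations. Each resulting piece is a segment.

For (c), the segments of $P$ through an edge $ab$ form a chain, by (a). Their ends on the side of $a$ are records of the subpath that starts at $a$ and leads away from $b$. The symmetric statement holds on the side of $b$. Each step up the chain moves at least one end outward, so the chain has at most $q$ members. \qed

\subsection{Proof of Lemma \ref{lem:short}}
Let $R=\|m\|_1$, which we may assume is positive, and let $\kappa=\gamma_2(A_{\cP})\ge1$. We first control the average leftover under an arbitrary probability distribution $\mu$ on $\cP$.

\emph{The greedy process.} Start with $H_0=\emptyset$. Given $H_t$, put
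\[
L_t=\sum_{Q\in\cP}\mu(Q)\,m(\lo(Q,H_t)),\qquad g_t(\sigma)=\sum_{Q\supseteq\sigma}\mu(Q)\,m\bigl(\sigma\cap\lo(Q,H_t)\bigr).
\]
While $L_t>0$, form $H_{t+1}$ by adding a segment that maximizes $g_t$. The maximum is $B_t=L_t-L_{t+1}$, and it is positive by Lemma~\ref{lem:seg}(b). So the process takes at most $n^2$ steps.

Let $A_t$ be the matrix whose $(P,e)$ entry is $\sqrt{\mu(P)m(e)}$ if $e\in\lo(P,H_t)$, and $0$ otherwise. For the Frobenius inner product, $\langle A_s,A_t\rangle=L_t$ whenever $s\le t$.

\emph{Slow progress implies small overlaps.} We claim that
\begin{equation}\label{eq:overlap}
\|A_sA_t^{\mathsf T}\|_F^2\le q^2B_tL_s .
\end{equation}
Fix $P$, and write $Y=\lo(P,H_s)$ and $Y_Q=\lo(Q,H_t)$. The common part of $P$ and $Q$ is empty or a path of $\cP$, so it splits into at most $q$ segments. By Cauchy--Schwarz,
\[
m(Y\cap Y_Q)^2\le q\sum_{\sigma\subseteq P\cap Q}m(Y\cap\sigma)\,m(Y_Q\cap\sigma),
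\]
where $\sigma$ ranges over segments. Average over $Q$ and use Lemma~\ref{lem:seg}(c):
\[
\sum_Q\mu(Q)\,m(Y\cap Y_Q)^2\le q\sum_{\sigma\subseteq P}m(Y\cap\sigma)\,g_t(\sigma)\le q^2B_t\,m(Y).
\]
The $(P,Q)$ entry of $A_sA_t^{\mathsf T}$ is $\sqrt{\mu(P)\mu(Q)}\,m(Y\cap Y_Q)$. Averaging over $P$ therefore proves \eqref{eq:overlap}.

\emph{Low discrepancy implies low rank.} Rescaling an optimal factorization of $A_{\cP}$ writes $A_0$ as a product of two matrices with Frobenius norms at most $1$ and $\kappa\sqrt R$. So the singular values of $A_0$ sum to at most $\kappa\sqrt R$. Those after the first $r$ are each at most $\kappa\sqrt R/(r+1)$, and their squares sum to at most $\kappa^2R/(r+1)$.

Let $0<L<R$ and $r=\lfloor4\kappa^2R/L\rfloor$. Then $A_0$ is within Frobenius distance $\sqrt L/2$ of a matrix of rank at most $r$. Moreover, $A_0-A_s$ has rank at most $s$, because the covered part of every path is a disjoint union of members of $H_s$. Hence there is an orthogonal projection $\Pi$ of rank at most $r+s$ with $\|(I-\Pi)A_s\|_F\le\sqrt L/2$. If $s\le t$ and $L_t>L$, then
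\[
L_t=\operatorname{tr}(\Pi A_sA_t^{\mathsf T})+\langle(I-\Pi)A_s,A_t\rangle\le\sqrt{r+s}\,\|A_sA_t^{\mathsf T}\|_F+L_t/2 .
\]
Together with \eqref{eq:overlap}, this gives
\begin{equation}\label{eq:progress}
L_t^2\le4q^2(r+s)L_sB_t .
\end{equation}

\emph{Counting the steps.} Let $T(L)$ be the first $t$ with $L_t\le L$. Put $X=2^{\sqrt{\log n\log\log n}}$ and $s=T(XL)$. For $s\le t<T(L)-1$, inequality \eqref{eq:progress} yields
\[
\frac1{L_{t+1}}-\frac1{L_t}\ge\frac{B_t}{L_t^2}\ge\frac1{4q^2(r+s)XL}.
\]
These increments sum to at most $1/L$. Therefore $T(L)\le s+1+4q^2X(r+s)$. In terms of $\lambda(L)=L\,T(L)/R$, we obtain
\[
\lambda(L)\le5q^2\lambda(XL)+17q^2X\kappa^2 .
\]
We have $\lambda(L)=0$ for $L\ge R$, and $\lambda(L)\le1$ for $L\le R/n^2$. In the remaining range, the recurrence ends after at most $\lceil2\log n/\log X\rceil$ applications. Thus, for every $L>0$,
\[
\lambda(L)\le\kappa^2X(5q^2)^{O(\log n/\log X)}=\kappa^2\,\ovh .
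\]

\emph{From the average to every path.} Run the process with target $L/2$ and with $\mu$ uniform on the paths whose leftover mass still exceeds $L$. By Markov's inequality, the segments it produces bring at least half of these paths down to leftover mass at most $L$. Repeat $O(\log n)$ times and take the union of the segment sets. Finally, $\kappa=O(D(\cP)\log n)$ by Proposition~\ref{pro:mnt}. \qed

\subsection{Proof of Lemma \ref{lem:pack}}
By \eqref{eq:lip}, the vectors $F(v)$ for $v\in\cC$ lie in a cube of side $2R$. So $|\cC|\le(1+2R/\alpha)^k$, and $|\cC|\le1$ if $R/\alpha\le1/2$. If $R/\alpha\ge n^4$, then $k\ln(1+2R/\alpha)\le k\sqrt{2R/\alpha}\le R/\alpha$. We may therefore assume that $1/2<R/\alpha<n^4$ and that $\cC$ is nonempty. We construct a prefix code for $\cC$ with small average length.

Put $b=\lceil8\log n\rceil$ and $L=\alpha/(b+3)$. Then $|E|R/L<n^8\le2^b$. For $v\in\cC$, let $m_v=|v-w_0|$ coordinatewise, so that $\|m_v\|_1\le R$. Fix a routing $\cP_v$ that $v$ follows, with $D(\cP_v)\le D$. For every mass $m$, fix a set $H_v(m)$ given by Lemma~\ref{lem:short} for $\cP_v$, $m$ and $L$.

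\emph{Reports.} The \emph{report of $v$ on $m$} lists the ends $x,y$ of each segment in $H_v(m)$, together with the integer $\lfloor n(d_v(x,y)-d_{w_0}(x,y))/L\rfloor$. It has at most $\Lambda D^2\|m\|_1/L$ entries, each of $O(\log n)$ bits.

Suppose that $u$ and $v$ have sent identical reports, possibly on different masses. Let $H$ be the union of the sets $H_u(\cdot)$ behind the reports of $u$. Then $d_u$ and $d_v$ differ by at most $L/n$ on the ends of each member of $H$. Let $P\in\cP_u$ join $x$ and $y$, and let $Y=\lo(P,H)$. Split $P$ into the edges of $Y$ and fewer than $n$ members of $H$. The triangle inequality for $d_v$ gives
\begin{equation}\label{eq:compare}
d_v(x,y)-d_u(x,y)\le L+v(Y)-u(Y)\le L+m_u(Y)+m_v(Y).
\end{equation}

\emph{The code.} Algorithm~\ref{alg:code} encodes $v$ as a sequence of self-delimiting messages. At any moment, the \emph{survivors} are the members of $\cC$ whose encodings begin with the messages sent so far. This is well defined by induction on the number of messages. The vectors $\bar m_r$ and $M_r$ depend only on those messages.

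\begin{algorithm}[ht]
\caption{Encoding a Member $v$ of $\cC$ (used only in the analysis)}\label{alg:code}
\begin{algorithmic}[1]
\State Send the report of $v$ on $m_v$, and set $M_0\gets0$
\For{$r=1,2,\dots$}
  \If{no pair $x,y$ and survivor $u$ satisfy $d_v(x,y)>d_u(x,y)+\alpha$}
    \State Send \textsc{stop} and halt
  \EndIf
  \State Send the first such pair $x,y$, in a fixed order of the pairs
  \State $\bar m_r\gets$ the average of $m_{v'}$ over the remaining survivors $v'$
  \State $z\gets\max(\bar m_r-M_{r-1},0)$, and $M_r\gets M_{r-1}+Lz/\|z\|_1$
  \State Send the report of $v$ on $M_r-M_{r-2^j}$, where $2^j$ is the largest power of two dividing $r$
\EndFor
\end{algorithmic}
\end{algorithm}

We prove by induction that every round $r$ that does not halt satisfies
\begin{equation}\label{eq:inv}
\|z\|_1\ge L,\qquad\|M_r\|_1=rL,\qquad M_r\le\max_{i\le r}\bar m_i\ \text{ coordinatewise},\qquad r<2^b .
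\end{equation}
Let $x,y$ be the pair sent in round $r$. Among the survivors at the start of the round, let $u$ minimize $d_u(x,y)$. Let $Y$ be the leftover of its $x$--$y$ route, as in \eqref{eq:compare}. The first report of $u$ ensures that $m_u(Y)\le L$. The binary expansion of $r-1$ writes $M_{r-1}$ as a sum of at most $b$ masses on which $u$ has reported. Hence $M_{r-1}(Y)\le bL$.

Every survivor $v'$ that sends the pair $x,y$ has $d_{v'}(x,y)>d_u(x,y)+\alpha$. By \eqref{eq:compare}, it has $m_{v'}(Y)>\alpha-2L=(b+1)L$. The set $Y$ is the same for all these survivors. So $\bar m_r(Y)-M_{r-1}(Y)>L$, which proves $\|z\|_1\ge L$. It follows that $\|M_r\|_1=rL$ and $M_r\le\max(M_{r-1},\bar m_r)$. Each coordinate of each $\bar m_i$ is at most $R$, so $rL\le|E|R$ and $r<2^b$. This proves \eqref{eq:inv}.

In particular, the encoding halts. If $u$ and $v$ have the same encoding, each is a survivor when the other stops. Then $\|F(u)-F(v)\|_\infty\le\alpha$, so $u=v$. Thus we have a prefix code for $\cC$.

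\emph{The average length.} Let $v$ be uniform in $\cC$, and let $N$ be the number of rounds it completes. For an edge $e$, the average of $m_{v'}(e)$ over the survivors is the conditional expectation of $m_v(e)$ given the messages so far. It is a martingale with values in $[0,R]$. By Doob's maximal inequality, it ever reaches $t>0$ with probability at most $\mathbb E[m_v(e)]/t$. Integrating over $R/|E|\le t\le R$ bounds its expected maximum by $R/|E|+\mathbb E[m_v(e)]\ln|E|$. Sum over $e$ and use \eqref{eq:inv} to get
\[
\mathbb E[N]\le(1+\ln|E|)\,R/L .
\]

The report in round $r$ concerns a mass of total $2^jL$, so it has at most $\Lambda D^22^j$ entries. Each $j<b$ occurs in at most $N/2^j$ rounds. All reports together therefore have at most $\Lambda D^2(R/L+bN)$ entries. The other messages and the delimiters take $O((N+1)\log n)$ bits. The expected length of the encoding is thus $O(\Lambda D^2\log^4n\cdot R/\alpha)$. A prefix code has expected length at least the entropy $\log|\cC|$, so the lemma holds with $\Lambda'=O(\Lambda\log^4n)$. \qed

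\subsection{Proof of Lemma \ref{lem:sharp}}
By \eqref{eq:lip} and \eqref{eq:tilt}, $f_\theta(y\mid u)$ is continuous in $u$. The supremum defining $g$ may thus be taken over a countable dense subset of $\W_D$, so $g$ is measurable in $y$. It is also positive.

Put $\alpha=\Lambda'D^2/c$ and fix $v\in\X$. For an integer $i\ge1$, let $S_i$ be the set of $u\in\W_D$ with $i-1\le c\|u-v\|_1<i$. Choose a maximal set $\cC_i\subseteq S_i$ whose distance vectors are pairwise more than $\alpha$ apart. Lemma~\ref{lem:pack}, with $R=i/c$, gives $|\cC_i|\le e^i$.

Each $u\in S_i$ has some $u'\in\cC_i$ with $\|F(u)-F(u')\|_\infty\le\alpha$, and also $\|u-u'\|_1\le2i/c$. By \eqref{eq:tilt},
\[
g(y\mid v)\le\sum_{i\ge1}e^{-6(i-1)}e^{4i+2\theta\alpha}\sum_{u'\in\cC_i}f_\theta(y\mid u').
\]
Integrating gives $\int g(y\mid v)\,dy\le e^{6+2\theta\alpha}\sum_{i\ge1}e^{-i}\le e^{6+2\theta\alpha}$. The triangle inequality gives $g(y\mid v)\le e^{6c\|v-v'\|_1}g(y\mid v')$. Hence the normalized family $f'$ is well defined and $12c$-smooth. (The null set where $g$ is infinite does not depend on $v$, and we set $f'=1$ there.)

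Now let $w\in\W_D$. Taking $u=w$ in the supremum shows that $f'(y\mid w)\ge e^{-6-2\theta\alpha}f_\theta(y\mid w)$ for almost every $y$. By \eqref{eq:tail}, the mean of $\|y-F(w)\|_\infty$ under $f_\theta(\cdot\mid w)$ is at most $\beta+1/\theta$. Jensen's inequality now gives
\[
\int f'(y\mid w)\,e^{-\theta'\|y-F(w)\|_\infty}\,dy\ge\exp\bigl(-6-2\theta\alpha-\theta'\beta-\theta'/\theta\bigr)\ge e^{-\theta'\beta'} .
\]
This is the claimed accuracy. \qed

\subsection{Proof of Proposition \ref{pro:public}}
Let $t=\lfloor1/\varepsilon\rfloor\ge1/(2\varepsilon)$. Choose weights $w^\circ$ whose unique shortest paths are $\cP$, scaled so that every point of $w^\circ+[0,t]^E$ follows $\cP$. We claim that every nonempty $Y\subseteq E$ supports a vector $\chi$ with entries in $\{0,\pm1\}$, at least $|Y|/10$ of them nonzero, such that $\|A_{\cP}\chi\|_\infty\le2\alpha/t$.

Suppose that this fails for $Y$. Run the mechanism on $w^\circ+tx$, with $x$ uniform in $\{0,1\}^Y$. Choose $\hat x\in\{0,1\}^Y$ so that $F(w^\circ+t\hat x)$ is closest to the output in $\ell_\infty$. With probability at least $9/10$ we have $\|A_{\cP}(x-\hat x)\|_\infty\le2\alpha/t$, and then fewer than $|Y|/10$ bits are wrong. So the expected fraction of wrong bits is at most $1/5$.

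On the other hand, flipping one bit takes $t$ neighboring steps. By group privacy, each bit is protected with parameters $(1,e/20)$. Each bit is therefore wrong with probability at least $(1-e/20)/(1+e)>1/5$. This contradiction proves the claim.

Applying the claim repeatedly to the uncolored edges colors any set in $O(\log n)$ rounds. Hence $D(\cP)=O(\alpha\varepsilon\log n)$. \qed

\subsection{Proof of Theorem \ref{thm:lower}}
Fix an even $\ell\ge12$ with $\ell^{\eta/4}\ge128$, and let the depth $d$ be large. Put $B=2^\ell$ and $U=B/64\ge\ell$. Define $h_0=1$ and $h_j=\ell h_{j-1}+\ell+1$. Then $h=h_d$ satisfies $\ell^d\le h\le3\ell^d$. Let $N=hB^{2d}$.

A \emph{type of level $j$} is a string $(u_1,b_1,\dots,u_j,b_j)$ with $u_i\in[U]$ and $b_i\in[\ell]$. A prefix $\pi=(\pi_1,\dots,\pi_i)$ of a type of level $d$ has \emph{slope}
\[
\phi(\pi)=\sum_{t\le i}\pi_tB^{2d-t}<B^{2d}.
\]
The slopes of the prefixes of length $i$ are distinct multiples of $B^{2d-i}$. Appending further digits adds less than $B^{2d-i}/2$. So for a type $\tau$ of level $d$ we have the following.
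\begin{itemize}
\item[$(*)$] Among all prefixes of a given length, the prefix of $\tau$ is the only one whose slope is closest to $\phi(\tau)$.
\end{itemize}

\emph{The graph.} We build graphs $G_0,\dots,G_d$. The graph $G_j$ has $h_j+1$ layers, its edges join consecutive layers, and every vertex has a position in $\mathbb Z_N$. It has one \emph{query} $(\tau,x)$ for each type $\tau$ of level $j$ and each $x\in\mathbb Z_N$. A query has its own source, at position $x$ in the first layer. It also has its own sink, at position $x+S_\tau$ in the last layer. Here $S_\emptyset=0$ and $S_{\tau ub}=\ell S_\tau+(\ell+1)\phi(\tau u)$.

The graph $G_0$ consists of $N$ disjoint \emph{data edges}, each joining the source and sink of one query. To build $G_j$, take a copy $G^{a,i}$ of $G_{j-1}$ for every \emph{row} $a\in\{0,1\}^\ell$ and \emph{column} $i\in[\ell]$. Copies in the same column occupy the same layers. A \emph{bundle} is a triple $\omega=(\tau,u,x)$ with $\tau$ of level $j-1$, $u\in[U]$ and $x\in\mathbb Z_N$. In column $i$ it \emph{reads} the query
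\[
Q_i(\omega)=\bigl(\tau,\ x+i\,\phi(\tau u)+(i-1)S_\tau\bigr).
\]
Each bundle has a uniformly random \emph{mask} $r_\omega\in\{0,1\}^\ell$. All masks are independent, including those inside different copies. For each bundle we add the following edges, called \emph{links}.
\begin{itemize}
\item For every row $a$ and $i<\ell$, join the sink of $Q_i(\omega)$ in $G^{a,i}$ to the source of $Q_{i+1}(\omega)$ in $G^{a,i+1}$.
\item For every $b\in[\ell]$, create the query $(\tau ub,x)$. Call row $a$ \emph{admissible} for it if $a_b=(r_\omega)_b$. For each admissible row, join the new source to the source of $Q_1(\omega)$ in $G^{a,1}$, and join the sink of $Q_\ell(\omega)$ in $G^{a,\ell}$ to the new sink.
\end{itemize}
These links carry the \emph{label} $\tau u$, and each advances the position by $\phi(\tau u)$. The edges between two given consecutive layers are all data edges, or are all links with labels of one length.

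Call a path from the source to the sink of a query \emph{forward} if it visits each layer once. Call it \emph{proper} if, in addition, all its labels are prefixes of the type of the query. Labels determine positions. Hence the proper paths of $(\tau ub,x)$ are exactly those obtained by choosing an admissible row $a$ and, in each $G^{a,i}$, a proper path of $Q_i(\omega)$.

Given a bit on each data edge, let the \emph{value} of a query be the least sum of bits along a proper path. Then
\begin{equation}\label{eq:val}
\operatorname{val}(\tau ub,x)=\min_{a\text{ admissible}}\ \sum_{i=1}^\ell\operatorname{val}_{G^{a,i}}\bigl(Q_i(\omega)\bigr).
\end{equation}

\emph{Writing a message.} Let $z$ assign a bit to each query of $G_j$. If $j=0$, put these bits on the data edges. Otherwise, each bundle $\omega=(\tau,u,x)$ selects the row $a_\omega=r_\omega\oplus(z(\tau ub,x))_{b\in[\ell]}$. The copy $G^{a,i}$ receives the message that is $0$ on the queries $Q_i(\omega)$ with $a_\omega=a$, and $1$ on all others. We continue recursively in each copy.

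We claim that for every fixed $z$, a query with bit $0$ has value $0$, and a query with bit $1$ has value less than $(\ell/2)^j$ with probability at most $1/64$ over the masks. This is clear for $j=0$. For $j\ge1$, a query with bit $0$ has $a_\omega$ as an admissible row, so its value is $0$ by induction and \eqref{eq:val}.

Consider a query with bit $1$. Condition on $r_\omega$ and fix an admissible row $a$, which must differ from $a_\omega$. In column $i$, the query $Q_i(\omega)$ is read by $U-1$ other bundles. No other bundle reads the same query as $\omega$ in two columns $i\ne i'$. Indeed, that would give $(i-i')(\phi(\tau u)-\phi(\tau u'))\equiv0\pmod N$. The left side has absolute value below $N$, so $u=u'$ and the bundles coincide. Therefore the events that $Q_i(\omega)$ receives bit $0$ in $G^{a,i}$ are independent over $i$, and each has probability at most $U/2^\ell=1/64$.

Call column $i$ \emph{bad} if $Q_i(\omega)$ has value less than $(\ell/2)^{j-1}$ in $G^{a,i}$. Given all masks of level $j$, the copies have fixed messages and independent masks. By induction, any given $\ell/2$ columns are then all bad with overall probability at most $(1/64+1/64)^{\ell/2}$. A row whose sum in \eqref{eq:val} is below $(\ell/2)^j$ has at least $\ell/2$ bad columns. A union bound over rows and sets of columns gives failure probability at most $2^\ell\cdot2^\ell\cdot32^{-\ell/2}=2^{-\ell/2}\le1/64$. This proves the claim.

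The graph $G_d$ has $T=(U\ell)^dN$ queries and $64^dT$ data edges. Say that a query \emph{fails} if its bit is $1$ and its value is less than $(\ell/2)^d$. Fix the masks so that the expected number of failures for a uniform $z\in\{0,1\}^T$ is at most $T/64$. At least half of all messages then have at most $T/32$ failures. Let $G$ be $G_d$ with one extra vertex adjacent to all the others.

\emph{The weights.} Put $\zeta=1/(8\cdot64^d\varepsilon)$. Choose $K_2>h\zeta$ and $K_1>h(K_2B^{4d}+\zeta)$. The base weights $w_*$ are $K_1$ on a data edge, $K_1+K_2\phi(\pi)^2$ on a link with label $\pi$, and $hK_1$ on an edge at the extra vertex. Obtain $w_z$ by adding $\zeta$ to each data edge whose bit is $1$ when $z$ is written.

Fix a query of type $\tau$ in $G_d$. Its forward paths weigh less than $(h+1)K_1$. Every other path between its source and sink weighs at least that much. The slopes on a forward path sum to $S_\tau$ modulo $N$. Both numbers lie in $[0,N)$, so they are equal. All forward paths have the same number of links, and therefore
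\[
\sum_{\text{links}}\phi(\pi)^2=\sum_{\text{links}}\bigl(\phi(\pi)-\phi(\tau)\bigr)^2+\text{a constant depending only on }\tau .
\]
By $(*)$, this integer is minimized exactly by the proper paths. Since $K_2>h\zeta$, the distance of the query under $w_z$ equals its distance under $w_*$ plus $\zeta$ times its value.

Because of the extra vertex, every shortest path of $w_z$ weighs at most $2hK_1$, so it has at most $2h$ edges. Color any set of edges with random signs. By Hoeffding's inequality, a given shortest path has imbalance above $D:=\sqrt{8h\ln n}$ with probability at most $2/n^2$. A union bound over the $k$ paths of a routing gives $D(w_z)\le D$.

\emph{The packing argument.} Put $\Delta=\zeta(\ell/2)^d=(\ell/128)^d/(8\varepsilon)$. Suppose that an $\varepsilon$-DP mechanism has error below $\Delta/2$ with probability at least $1/2$ on every $w_z$. Decode a query as $1$ if its released distance exceeds its distance under $w_*$ by at least $\Delta/2$, and as $0$ otherwise. For uniform $z$, the decoded message is within Hamming distance $T/32$ of $z$ with probability at least $1/4$.

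If the mechanism is run on $w_*$ instead, its output is independent of $z$. The same event then has probability at most $\exp(-2(15/32)^2T)\le e^{-2T/5}$, by Hoeffding's inequality. But $\|w_z-w_*\|_1\le T/(8\varepsilon)$, so group privacy gives
\[
1/4\le e^{T/8+1}\,e^{-2T/5}.
\]
This is false, since $T\ge U\ell\ge768$. Hence some $w_z$ has error at least $\Delta/2$ with probability at least $1/2$.

Finally, $\ell^d\le n\le C^d$ for a constant $C$ depending only on $\ell$. So $D\ge\ell^{d/2}\ge n^c$ for some $c=c(\eta)>0$, and $D^2=O_\ell(d\,\ell^d)$. For all large $d$,
\[
\frac\Delta2\ge\frac{\ell^{d(1-\eta/4)}}{16\,\varepsilon}\ge\frac{D^{2-\eta}}\varepsilon .
\]
This completes the proof. \qed

\end{document}
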